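# Latent Dimension and the Minimax Rate of Nonparametric Dyadic Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the non-degenerate rate in nonparametric dyadic quantile regression can be improved when the errors are independent of the covariates. There are $n$ nodes with $d$ covariates each, and the quantile function has known Hölder smoothness $\beta$. The familiar rate $n^{-\beta/(2\beta+d)}$ is optimal for additive Gaussian node effects. We assume instead that the effect of a node on the quantile score is a Lipschitz function of the *shape* of its error distribution, meaning that distribution up to translation, and that the shapes have dimension at most $r>2$. Under regularity conditions on the densities, the point-wise minimax rate is
$$n^{-1/2}+n^{-\beta/(\beta+d)}+n^{-(1+2/r)\beta/(2\beta+d)}.$$
The lower bound holds even if the latent node types are observed. One estimator attains it without knowing $r$ or the error law. In the non-degenerate Student $t$ design of Bravo, Li and Li (2026), this estimator has mean squared error $O(n^{-1})$, against $n^{-4/5}$ for local linear smoothing.

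## 1 Introduction

Trade flows and cross-border asset holdings are recorded for ordered pairs of units. Each unit takes part in many pairs, so its unobserved characteristics create dependence across a whole row and column of the data. This dependence is usually thought to reduce the effective sample size from the number of pairs to the number of units.

Let $Y_{ij}$ be the outcome directed from unit $i$ to unit $j$, and let $W_{ij}=(X_i,X_j)$, where $X_i$ has dimension $d$. Bravo, Li and Li (2026), henceforth BLL, estimate the conditional $\tau$-quantile of $Y_{ij}$ by local linear smoothing. For twice differentiable quantile functions, their rate is $n^{-2/(d+4)}$ when the score has a non-zero projection on the nodes. It is $n^{-2/(d+2)}$ in the degenerate case of independent errors. We ask what any estimator can achieve between these two rates.

The closest lower bound is Theorem 2.1 of Graham, Niu and Powell (2021). It gives the rate $n^{-\beta/(2\beta+d)}$ for $\beta$-smooth functions and Gaussian errors $U_i+U_j+V_{ij}$, and suggests that the non-degenerate rate of BLL is final. The contrast between degenerate and non-degenerate data also organizes the work on dyadic density estimation (Graham, Niu and Powell, 2024; Cattaneo, Feng and Underwood, 2024) and on two-way clustering (Menzel, 2021; Hounyo and Lin, 2026).

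That lower bound hides a change in the regression function inside the additive node effects. Such a change translates the outcome distribution of a node without altering its shape. When node effects also alter the shape, they can be predicted from it and partly removed. We find the exact limit of this improvement in a location model, and make three contributions.

First, we prove a lower bound governed by the dimension $r$ of the node shapes. It shows that the degenerate rate can be out of reach by a power of $n$ even when every latent type is observed. Second, we construct an estimator that attains the bound for all $r>2$ at once, given $\beta$. It retains the usual rate when our shape condition fails. As $r$ varies, the minimax exponent takes every value strictly between $\beta/(2\beta+d)$ and $\min\{1/2,\beta/(\beta+d)\}$. Third, we show that the Gaussian and Student non-degenerate designs of BLL have different minimax rates, although local linear smoothing converges at the same rate in both.

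The estimator draws on several existing ideas. Correcting a location estimate by a translation-invariant statistic goes back to Pitman (1939). Bonhomme, Lamadon and Manresa (2022) recover latent types from unit-level moments, with an approximation error that depends on the latent dimension. Zeleneev (2020) and Auerbach (2022) match network nodes on estimated distances. Nearest-neighbour control variates attain Bakhvalov's (1959) integration rate $n^{-1/2-1/r}$; see Leluc et al. (2023) and Blanchet et al. (2023). To our knowledge, the resulting minimax rate for dyadic regression is new.

Section 2 describes the model and the estimator. Section 3 gives the upper and lower bounds. Section 4 treats the designs of BLL, and Section 5 concludes. Appendix A proves the theorems, and Appendix B collects technical lemmas.

## 2 Shape-adjusted dyadic quantile estimation

Fix $\tau\in(0,1)$ and consider
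$$Y_{ij}={\sf Q}(W_{ij})+e_{ij},\qquad e_{ij}=e(U_i,U_j,V_{ij}),\qquad 1\le i\ne j\le n. \tag{2.1}$$
Here $\{X_i\}$, $\{U_i\}$ and $\{V_{ij}\}$ are mutually independent i.i.d. families, and the function $e$ and their laws are unknown. The distribution function $F$ of $e_{12}$ satisfies $F(0)=\tau$. The target is the conditional quantile ${\sf Q}(w)$ at $w=(x_\circ,x_\bullet)\in[0,1]^{2d}$.

A node of type $u$ has sender and receiver *profiles*
$$F_u^\circ(y)={\sf P}(e_{12}\le y\mid U_1=u),\qquad F_u^\bullet(y)={\sf P}(e_{12}\le y\mid U_2=u).$$
The index $s$ will range over $\{\circ,\bullet\}$. The variables $F^s_{U_i}(0)-\tau$ are the Hájek projections of the quantile score. We call the model non-degenerate if at least one of them has positive variance. The *shape distance* between two distribution functions is the pseudo-metric
$$\rho(G,H)=\inf_{t\in\mathbb R}\|G-H(\cdot+t)\|_\infty. \tag{2.2}$$

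Throughout, "polynomial" means a polynomial of total degree at most $\ell=\lceil\beta\rceil-1$. Put
$$\epsilon_n=\max\{n^{-1/2},\,n^{-\beta/(\beta+d)}\},\qquad \eta_n=\epsilon_n^{1/2}. \tag{2.3}$$
Take six disjoint groups $\mathscr M_1,\dots,\mathscr M_4,\mathscr M_\circ,\mathscr M_\bullet$ of $N=\lfloor n/6\rfloor$ nodes each. The estimator has four steps.

**Step 1: residuals.** From the dyads within $\mathscr M_1$, compute the piecewise polynomial pilot $\widehat{\sf Q}_0$ of Lemma 2. Set $\widehat R_{ij}=Y_{ij}-\widehat{\sf Q}_0(W_{ij})$.

The *partners* of a node in $\mathscr M_3\cup\mathscr M_4$ are the nodes of $\mathscr M_2$. The groups $\mathscr M_\circ$ and $\mathscr M_\bullet$ are partners of each other. Let $\widehat F_i^\circ$ and $\widehat F_i^\bullet$ be the empirical distribution functions of $\widehat R_{ij}$ and $\widehat R_{ji}$, respectively, as $j$ runs over the partners of $i$.

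**Step 2: predicting the score from the shape.** Using the extension formula of McShane (1934), define
$$\widehat A^s=\min\Big\{\log n,\ \max_{k,l\in\mathscr M_3}\frac{|\widehat F_k^s(0)-\widehat F_l^s(0)|}{\rho(\widehat F_k^s,\widehat F_l^s)+\eta_n}\Big\},$$
$$\widehat g^s(H)=\min\Big\{1,\ \min_{k\in\mathscr M_3}\big[\widehat F_k^s(0)+\widehat A^s\rho(H,\widehat F_k^s)\big]\Big\}. \tag{2.4}$$
The function $\widehat g^s$ takes values in $[0,1]$ and is $\widehat A^s$-Lipschitz with respect to $\rho$.

**Step 3: bandwidth.** Set
$$\widehat v=\frac1N\sum_s\sum_{k\in\mathscr M_4}\big[\widehat F_k^s(0)-\widehat g^s(\widehat F_k^s)\big]^2,\qquad 
\widehat h=\max\big\{\epsilon_n^{1/\beta},\ (\widehat v/n)^{1/(2\beta+d)}\big\}. \tag{2.5}$$

**Step 4: local correction.** Among the cubes of side $\widehat h$ in $[0,1]^d$, take the one whose centre is closest to $x_s$. Cut it into $M^d$ congruent subcubes, where $M$ is the integer in Lemma 1. Let $N_s$ be the smallest number of nodes of $\mathscr M_s$ with covariates in a subcube, and retain the first $N_s$ nodes in each subcube.

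Let $(K_i^s)_{i\in\mathscr M_s}$ be the vector of least Euclidean norm that vanishes off the retained nodes and satisfies $\sum_iK_i^sp(X_i)=p(x_s)$ for all polynomials $p$. Write $K_{ij}=K_i^\circ K_j^\bullet$ for $(i,j)\in\mathscr M_\circ\times\mathscr M_\bullet$, and define
$$\widehat p=\sum_{i,j}K_{ij}I(\widehat R_{ij}\le0)-\sum_s\sum_{i\in\mathscr M_s}\Big(K_i^s-\frac1N\Big)\widehat g^s(\widehat F_i^s). \tag{2.6}$$
The second sum is a control variate for the node effects.

Pair $\mathscr M_\circ$ with $\mathscr M_\bullet$ in the order of the labels, and let $\widehat F$ be the empirical distribution function of these $N$ residuals. Let $\widehat F^{-1}$ be its quantile function, with the argument truncated to $[\tau/2,(1+\tau)/2]$. The estimator $\widetilde{\sf Q}(w)$ is
$$\sum_{i,j}K_{ij}\widehat{\sf Q}_0(W_{ij})-\widehat F^{-1}(\widehat p)+\widehat F^{-1}(\tau), \tag{2.7}$$
truncated to $[\widehat{\sf Q}_0(w)-1,\widehat{\sf Q}_0(w)+1]$. If some $N_s=0$, set $K^s=0$ and $\widetilde{\sf Q}(w)=\widehat{\sf Q}_0(w)$. The construction uses only $\beta$, $d$ and $\tau$.

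## 3 Asymptotic theory

### 3.1 Risk of the estimator

Let $A\ge1$. The Hölder class $\Sigma(\beta,A)$ consists of functions whose derivatives of orders $0,\dots,\ell$ are bounded by $A$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $A$.

**Assumption 1.** *The covariate $X_i$ takes values in $[0,1]^d$ and has density at least $1/A$ there. The function ${\sf Q}$ belongs to $\Sigma(\beta,A)$.*

**Assumption 2.** *Every profile $F_u^s$ has a density that is bounded by $A$ and $A$-Lipschitz. Moreover, $F'\ge1/A$ on $[-1/A,1/A]$.*

**Assumption 3.** *For all $u,u'$ and $s$, $\ |F_u^s(0)-F_{u'}^s(0)|\le A\rho(F_u^s,F_{u'}^s)$.*

For independent types $U_0,U_1,\dots$, define
$$\omega_k^2=\max_s{\sf E}\min_{1\le l\le k}\rho^2(F^s_{U_0},F^s_{U_l}).$$

**Assumption 4.** *For a real number $r>2$ and all $k\ge1$, $\ \omega_k^2\le Ak^{-2/r}$.*

**Remark 1.** Independence of the errors and covariates is stronger than what BLL assume, but it holds in all four of their simulation designs. We impose no moment conditions.

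Assumption 3 fails for non-constant additive node effects, because all profiles then have the same shape. For smooth compact families, it follows from ordinary identifiability and non-singularity of the model $(u,t)\mapsto F_u^s(\cdot+t)$. Assumption 4 holds if the types lie in a bounded subset of $\mathbb R^r$, $r\ge3$, and the profiles are Lipschitz in $u$. Lemma 3 proves both facts.

**Theorem 1.** *Suppose that (2.1) and Assumptions 1 and 2 hold. There is a constant $C=C(A,\beta,d,\tau)$ such that, for $n\ge C$, the following bounds hold.*

*(i) $\ \sup_w{\sf E}[\widetilde{\sf Q}(w)-{\sf Q}(w)]^2\le Cn^{-2\beta/(2\beta+d)}$.*

*(ii) If Assumption 3 also holds, then*
$$\sup_w{\sf E}[\widetilde{\sf Q}(w)-{\sf Q}(w)]^2\le C\Big\{\epsilon_n^2+(\omega_N^2/n)^{2\beta/(2\beta+d)}\Big\}. \tag{3.1}$$

**Remark 2.** Continuous distribution functions form a separable space under the uniform norm. Nearest-neighbour distances therefore tend to zero almost surely, and $\omega_N\to0$ by dominated convergence. Thus, for every fixed error law satisfying Assumptions 2 and 3, the risk is $o(n^{-2\beta/(2\beta+d)})$, with no condition on the dimension.

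### 3.2 The minimax rate

Let $\mathcal P(r,A)$ be the class of laws (2.1) satisfying Assumptions 1–4, and put
$$\psi_n(r)=n^{-1/2}+n^{-\beta/(\beta+d)}+n^{-(1+2/r)\beta/(2\beta+d)}. \tag{3.2}$$

**Theorem 2.** *Let $\beta>0$, $d\ge1$ and $r>2$, and let $A$ be a sufficiently large constant. There are $c,C>0$ such that, for all $w\in[0,1]^{2d}$ and all large $n$,*
$$c\,\psi_n^2(r)\le\inf_{\widehat{\sf Q}}\sup_{\mathcal P(r,A)}{\sf E}[\widehat{\sf Q}(w)-{\sf Q}(w)]^2\le C\psi_n^2(r).$$
*The upper bound is attained by $\widetilde{\sf Q}$. The lower bound remains valid if $U_1,\dots,U_n$ are observed and only non-degenerate laws are allowed. For integer $r$, it also remains valid if the types lie in $\mathbb R^r$ and the profiles are $A$-Lipschitz in $u$ for the uniform norm.*

**Remark 3.** (i) The first term of (3.2) is the cost of learning the distribution of the types. The second is the rate for $n(n-1)$ independent observations in dimension $2d$.

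The third term arises because $n$ nodes determine the map from shape to score only up to an error $n^{-1/r}$. This error behaves like an additive node effect. It contributes variance $n^{-2/r}/(nh^d)$ at bandwidth $h$, to be balanced against squared bias $h^{2\beta}$.

(ii) The third term dominates exactly when
$$r>r^*=\max\{4\beta/d,\ 2+2d/\beta\}.$$
Since $r^*\ge4$, latent dimension up to four is always free. As $r$ increases from $r^*$ to infinity, the exponent decreases continuously from $\min\{1/2,\beta/(\beta+d)\}$ to $\beta/(2\beta+d)$. For $\beta=2$, the exponents of the root mean squared error are as follows.

| | Local linear, non-degenerate | Minimax, $r\le r^*$ | Minimax, $r>r^*$ | $r^*$ |
|---|---|---|---|---|
| $d=1$ | $2/5$ | $1/2$ | $2(r+2)/(5r)$ | $8$ |
| $d\ge2$ | $2/(d+4)$ | $2/(d+2)$ | $2(r+2)/\{r(d+4)\}$ | $d+2$ |

(iii) Among $n$ nodes, some pairs have types much closer than $n^{-1/r}$. One such pair can reveal a difference of two regression values very accurately. The proof of the lower bound therefore uses a prior with independent coefficients at all fine scales, so that each node has a coefficient that affects no other node.

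## 4 The Gaussian and Student designs

Let $\mathcal S$ be the family of laws
$$Y_{ij}=m(X_i,X_j)+T(U_i+U_j+V_{ij}),\qquad T=\kappa\,\mathsf T_\nu^{-1}\circ\Phi. \tag{4.1}$$
Here $\mathsf T_\nu$ is the Student distribution function, $\nu,\kappa>0$ are fixed, and $m\in\Sigma(\beta,1)$. The covariates are uniform, $V_{ij}\sim{\sf N}(0,1/2)$, and $U_i\sim{\sf N}(t/2,1/4)$ with unknown $t\in[0,1]$. With $z_\tau=\Phi^{-1}(\tau)$, the quantile function is ${\sf Q}=m+T(z_\tau+t)$.

The non-degenerate Student design of BLL has $d=1$, $\nu=5$, $\kappa=\sqrt{3/5}$ and $t=0$. Their non-degenerate Gaussian design replaces $T$ by the identity. The radius one for $m$ is only a normalization.

**Theorem 3.** *(i) Every law in $\mathcal S$ is non-degenerate, and $\mathcal S\subset\mathcal P(r,A)$ for each $r>2$ and all large $A$. At every $w$, the minimax mean squared error over $\mathcal S$ has exact order $\epsilon_n^2$, and $\widetilde{\sf Q}$ attains it.*

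*(ii) The minimax mean squared error is at least $cn^{-2\beta/(2\beta+d)}$ if $T$ is replaced by the identity. The same is true if $T$ is kept but the mean of $U_i$ given $X_i$ may be any function in $\Sigma(\beta,1)$.*

For $\beta=2$ and $d=1$, the Student design thus allows root-$n$ estimation of a nonparametric quantile function at a point. The asymptotic mean squared error of the local linear estimator is of order $n^{-4/5}$ (BLL, Remark 2).

The Gaussian statement in (ii) is essentially the bound of Graham, Niu and Powell (2021). The last statement shows that independence of the errors and covariates cannot simply be dropped.

## 5 Conclusion

In the dyadic location model, non-degeneracy does not determine the best rate of convergence. When the node score is a Lipschitz function of the node's shape, the minimax rate is (3.2). The latent dimension matters exactly above the threshold $r^*$, and observing the latent types does not improve the rate.

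These results concern rates for known $\beta$. We have not optimized the constants or the sample splitting, derived a limit distribution, or studied finite-sample performance. Nor do we claim that Assumption 3 is necessary for an improvement.

## Appendix A: Proofs of the asymptotic results

The constants $c,C>0$ may change from line to line, and $n$ is large. We use the Dvoretzky–Kiefer–Wolfowitz inequality in the form of Massart (1990). If $D$ is the uniform distance between a distribution function and its empirical version from $N$ i.i.d. draws, then
$${\sf P}(D>x)\le2e^{-2Nx^2},\qquad\text{and hence}\qquad{\sf E}D^2\le1/N. \tag{A.1}$$

### Proof of Theorem 1

Put $\Delta=\widehat{\sf Q}_0-{\sf Q}$ and $\delta=C(\log n/n)^{\beta/(2\beta+d)}$. By Lemma 2, $\|\Delta\|_\infty\le\delta$ outside an event of probability $O(n^{-3})$. Since $|\widetilde{\sf Q}|\le Cn$, that event contributes $O(n^{-1})$ to the risk.

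We condition on $\mathscr M_1$ and assume $\|\Delta\|_\infty\le\delta$. The truncation then bounds the estimation error by 2, so further events of probability $O(n^{-3})$ can be discarded. Comparing exponents gives
$$\zeta:=\sqrt{2\log n/N}+A\delta=o(\eta_n/\log n),\qquad\text{so that}\quad\delta^2\le\epsilon_n. \tag{A.2}$$

*The estimated profiles.* Given $(X_i,U_i)$, the residuals $\widehat R_{ij}=e_{ij}-\Delta(W_{ij})$ over the partners $j$ are i.i.d. Their distribution function is
$$\overline F_i^\circ(y)=\int F_{U_i}^\circ\big(y+\Delta(X_i,x)\big)\,d{\sf P}_X(x).$$
Expand the integrand around $t_i=\int\Delta(X_i,x)\,d{\sf P}_X(x)$. The linear term integrates to zero, so Assumption 2 gives
$$\|\overline F_i^\circ-F_{U_i}^\circ(\cdot+t_i)\|_\infty\le A\delta^2.$$
The same argument applies to receivers. With $D_i^s=\|\widehat F_i^s-\overline F_i^s\|_\infty$, we obtain
$$\rho(\widehat F_i^s,F_{U_i}^s)\le D_i^s+A\delta^2,\qquad|\widehat F_i^s(0)-F_{U_i}^s(0)|\le D_i^s+A\delta. \tag{A.3}$$
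By (A.1), with probability $1-O(n^{-3})$, both quantities are at most $\zeta$ for all $i\in\mathscr M_3\cup\mathscr M_4$ and both $s$. Call this event $\mathcal E_1$.

*The prediction error.* Define
$$v=\sum_s\int\big[F_u^s(0)-\widehat g^s(F_u^s)\big]^2d{\sf P}_U(u)\le2.$$
Suppose in this paragraph that Assumption 3 holds, and suppress $s$. On $\mathcal E_1$, for $k,l\in\mathscr M_3$,
$$|\widehat F_k(0)-\widehat F_l(0)|\le2\zeta+A\{\rho(\widehat F_k,\widehat F_l)+2\zeta\}\le A\{\rho(\widehat F_k,\widehat F_l)+\eta_n\}.$$
Thus $\widehat A\le A$, and the cap $\log n$ is inactive.

Given $u$, let $l\in\mathscr M_3$ minimize $\rho(F_u,F_{U_l})$, and call the minimum $t(u)$. By the definition of $\widehat A$ and the triangle inequality, every $k\in\mathscr M_3$ satisfies
$$\widehat F_k(0)+\widehat A\rho(F_u,\widehat F_k)\ge\widehat F_l(0)-\widehat A\{\rho(F_u,\widehat F_l)+\eta_n\}.$$
Taking $k=l$ in (2.4) gives the corresponding upper bound. Therefore
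$$|\widehat g(F_u)-\widehat F_l(0)|\le A\{t(u)+\zeta+\eta_n\}.$$
Also $|\widehat F_l(0)-F_u(0)|\le\zeta+At(u)$. Squaring and integrating yields
$${\sf E}v\le C(\omega_N^2+\epsilon_n)\qquad\text{under Assumption 3.} \tag{A.4}$$

*The bandwidth.* Let $v^*$ be $\widehat v$ with each $\widehat F_k^s$, $k\in\mathscr M_4$, replaced by $F_{U_k}^s$. Given the first three groups, $v^*$ is an average of i.i.d. variables in $[0,2]$ with mean $v$. By Bernstein's inequality,
$$|v^*-v|\le v/2+C\log n/n$$
on an event $\mathcal E_2$ of probability $1-O(n^{-3})$.

On $\mathcal E_1$, the Lipschitz property of $\widehat g^s$ and (A.2) give
$$|\sqrt{\widehat v}-\sqrt{v^*}|\le\sqrt2(1+\log n)\zeta\le\eta_n.$$
Hence $\widehat v+\epsilon_n\asymp v+\epsilon_n$ on $\mathcal E=\mathcal E_1\cap\mathcal E_2$.

Write $h=\widehat h$. Since $h^\beta\ge\epsilon_n$ and $n\epsilon_n^{1+d/\beta}\ge1$, we have $nh^d\ge1/\epsilon_n$. Together with (2.5), this gives, on $\mathcal E$,
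$$\frac1{(nh^d)^2}+\frac{v+\epsilon_n}{nh^d}\le Ch^{2\beta},\qquad h^{2\beta}\le C\big\{\epsilon_n^2+(v/n)^{2\beta/(2\beta+d)}\big\}. \tag{A.5}$$

*The corrected score.* Now condition on the first four groups and the dyads among them, and assume $\mathcal E$. This fixes $h$, $v$ and $\widehat g^s$. It leaves the law of the data on $\mathscr M_\circ\cup\mathscr M_\bullet$ unchanged.

Let $\mathcal H$ be the event that $N_s\ge cnh^d$ for both $s$. Chernoff's bound gives ${\sf P}(\mathcal H^c)=O(n^{-3})$. By Lemma 1, $\sum_i|K_i^s|\le C$ always, and on $\mathcal H$,
$$\sum_iK_i^s=1,\qquad\sum_i(K_i^s)^2\le\frac C{nh^d},\qquad\Big|\sum_{i,j}K_{ij}{\sf Q}(W_{ij})-{\sf Q}(w)\Big|\le Ch^\beta. \tag{A.6}$$
The last bound follows from Taylor's theorem, because the product weights reproduce polynomials.

Put $\Delta_{ij}=\Delta(W_{ij})$ and $\widetilde\Delta=\sum K_{ij}\Delta_{ij}$. On $\mathcal H$,
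$$\widehat p-F(\widetilde\Delta)=\Pi_1+\Pi_2+\sum_s(\Pi_3^s+\Pi_4^s+\Pi_5^s),$$
where
$$\begin{aligned}
\Pi_1&=\sum_{i,j}K_{ij}F(\Delta_{ij})-F(\widetilde\Delta),\\
\Pi_2&=\sum_{i,j}K_{ij}\big[I(e_{ij}\le\Delta_{ij})-F^\circ_{U_i}(\Delta_{ij})-F^\bullet_{U_j}(\Delta_{ij})+F(\Delta_{ij})\big],\\
\Pi_3^\circ&=\sum_{i,j}K_{ij}\big[F^\circ_{U_i}(\Delta_{ij})-F^\circ_{U_i}(0)-F(\Delta_{ij})+\tau\big],\\
\Pi_4^s&=\sum_{i\in\mathscr M_s}\Big(K_i^s-\frac1N\Big)\big[F^s_{U_i}(0)-\widehat g^s(F^s_{U_i})\big]+\frac1N\sum_{i\in\mathscr M_s}\big[F^s_{U_i}(0)-\tau\big],\\
\Pi_5^s&=\sum_{i\in\mathscr M_s}\Big(K_i^s-\frac1N\Big)\big[\widehat g^s(F^s_{U_i})-\widehat g^s(\widehat F_i^s)\big].
\end{aligned}$$
The term $\Pi_3^\bullet$ is defined like $\Pi_3^\circ$, with $F^\bullet_{U_j}$ in place of $F^\circ_{U_i}$.

For the first four terms, condition also on the covariates, on $\mathcal H$.

- Expanding $F$ at zero gives $|\Pi_1|\le C\delta^2$.
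- The brackets in $\Pi_2$ are bounded and have mean zero given either endpoint's type. They are therefore uncorrelated, and ${\sf E}\Pi_2^2\le C(nh^d)^{-2}$.
- The row sums in $\Pi_3^\circ$ are independent, centred, and bounded by $C\delta|K_i^\circ|$. Hence ${\sf E}(\Pi_3^\circ)^2\le C\delta^2/(nh^d)$, and likewise for $\Pi_3^\bullet$.
- The coefficients $K_i^s-1/N$ sum to zero, and the types are i.i.d. and independent of the covariates. Hence ${\sf E}(\Pi_4^s)^2\le Cv/(nh^d)+C/n$.

For $\Pi_5^s$, condition only on the covariates and types of $\mathscr M_s$, and drop the restriction to $\mathcal H$. The weights $K_i^s$ are then fixed, while the partners remain i.i.d. By (A.1), (A.3) and Minkowski's inequality,
$${\sf E}(\Pi_5^s)^2\le C(\widehat A^s)^2(n^{-1}+\delta^4).$$

Let $Z_1=|\widehat p-F(\widetilde\Delta)|$ and $\overline A=\max_s\widehat A^s$. Combining these bounds with (A.2) and (A.5) gives
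$${\sf E}[Z_1^2I_{\mathcal H}]\le C(h^{2\beta}+\overline A^2\epsilon_n^2). \tag{A.7}$$

*Inversion.* Let $\overline\Delta=\int\Delta\,d{\sf P}_W$ and $Z_2=\|\widehat F-F(\cdot+\overline\Delta)\|_\infty$. The residuals defining $\widehat F$ are i.i.d., so the argument for (A.3) gives ${\sf E}Z_2^2\le C\epsilon_n^2$.

Suppose that $\mathcal H$ holds and $Z_1+Z_2$ is below a small constant. Then $\widehat p$ is not truncated. Since $F'\ge1/A$ near zero,
$$|\widehat F^{-1}(\widehat p)-\widetilde\Delta+\overline\Delta|\le A(Z_1+Z_2),\qquad|\widehat F^{-1}(\tau)+\overline\Delta|\le AZ_2.$$
In (2.7) the terms $\widetilde\Delta$ and $\overline\Delta$ cancel, and the final truncation cannot increase the error. By (A.6),
$$|\widetilde{\sf Q}(w)-{\sf Q}(w)|\le C(h^\beta+Z_1+Z_2).$$
This also holds when $Z_1+Z_2$ exceeds the small constant, since the error is at most 2.

On $\mathcal E$, the conditional risk is therefore at most
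$$C\big\{(1+\overline A^2)\epsilon_n^2+(v/n)^{2\beta/(2\beta+d)}\big\}.$$
Part (i) follows from $v\le2$, $\overline A\le\log n$ and $\epsilon_n\log n=o(n^{-\beta/(2\beta+d)})$. Part (ii) follows from $\overline A\le A$, (A.4), Jensen's inequality and $(\epsilon_n/n)^{2\beta/(2\beta+d)}\le\epsilon_n^2$. ∎

### Proof of Theorem 2

The upper bound follows from (3.1) and Assumption 4.

For the lower bounds we use Le Cam's method (Tsybakov, 2009, Chapter 2). Write $H^2(P_0,P_1)=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$. Suppose that $P_0$ and $P_1$ are mixtures of laws with target values $q_0$ and $q_1$, and that $H^2\le1/4$. Then every estimator has maximal mean squared error at least $(q_1-q_0)^2/16$.

The quantity $H^2$ is subadditive over products and cannot increase under randomization. For a density $f$ with absolutely continuous square root,
$$H^2\big(f,f(\cdot-t)\big)\le t^2\int\{(\sqrt f)'\}^2. \tag{A.8}$$

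Fix a smooth $\varphi\ge0$ supported in $[-1,1]^d$, with $\varphi(0)=1$. Write $\varphi_s(x)=\varphi((x-x_s)/h)$. For small $a>0$ and all $h\le1$, the functions $ah^\beta\varphi_\circ(x)$ and $ah^\beta\varphi_\circ(x)\varphi_\bullet(x')$ belong to $\Sigma(\beta,1)$. Covariates are uniform throughout.

The first two terms of (3.2) are obtained in the proof of Theorem 3(i), with scalar observed types. It remains to obtain the third.

*A family of shapes.* Put $\gamma_j=2^{-j/r}$. Choose a distribution function $G_0$ with $G_0(0)=\tau$ and a bounded Lipschitz density. We require the density to equal $c_0>0$ on $[-1,1]$ and to be at least $c_0\gamma_j$ on $[j,j+1]$ for $j\ge1$. For example, start from $c_02^{-(|y|-1)_+/r}$ with small $c_0$, and add a bump on each side of $[-1,1]$ to supply the remaining mass.

Let $U_i$ be uniform on $\{-1,1\}^{\mathbb N}$. Fix a smooth $\chi$ supported in $[0,1]$ with $\|\chi\|_\infty=1$, and set
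$$G_u(y)=G_0(y)+c_1\sum_{j\ge1}\gamma_ju_j\chi(y-j),\qquad c_1=\frac{c_0}{2\|\chi'\|_\infty}.$$
These are distribution functions with uniformly bounded and Lipschitz densities. If $u$ and $u'$ first differ at position $j$, then $\|G_u-G_{u'}\|_\infty=2c_1\gamma_j$.

For any $t$, evaluation at zero gives
$$\|G_u-G_{u'}(\cdot+t)\|_\infty\ge c_0\min(|t|,1).$$
On the other hand, $\|G_{u'}(\cdot+t)-G_{u'}\|_\infty\le C\min(|t|,1)$. The triangle inequality now yields
$$c\|G_u-G_{u'}\|_\infty\le\rho(G_u,G_{u'})\le\|G_u-G_{u'}\|_\infty. \tag{A.9}$$

*A prior on the locations.* Attach a coefficient $\xi(\cdot)$ to every finite string of signs. The empty string has coefficient 1. The others are independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Define
$$\lambda(u)=c_2\sum_{j\ge1}\gamma_ju_j\,\xi(u_1,\dots,u_{j-1}),\qquad e_{ij}=\lambda(U_i)+G_{U_i}^{-1}(V_{ij}), \tag{A.10}$$
where $V_{ij}$ is uniform on $(0,1)$ and $c_2\sum_j\gamma_j=1/2$.

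For every value of the coefficients, $|\lambda|\le1/2$ and ${\sf E}\lambda(U)=0$. Also $|\lambda(u)-\lambda(u')|\le C\gamma_j$ if $u$ and $u'$ first differ at $j$. The profiles are $F_u^\circ=G_u(\cdot-\lambda(u))$ and $F_u^\bullet=F$. For $|y|\le1/2$,
$$F_u^\circ(y)=\tau+c_0\{y-\lambda(u)\},\qquad F(y)=\tau+c_0y.$$
Thus $F(0)=\tau$, Assumption 2 holds, and Assumption 3 follows from (A.9). The law is non-degenerate because ${\sf E}\lambda^2(U)\ge c_2^2\gamma_1^2$.

The probability that none of $k$ types shares its first $j$ signs with $U_0$ is $(1-2^{-j})^k\le\min(1,2^j/k)$. Since $r>2$,
$$\omega_k^2\le C\sum_j\gamma_j^2\min(1,2^j/k)\le Ck^{-2/r}.$$
Assumptions 2–4 therefore hold with one constant $A$ for all values of the coefficients.

*Two hypotheses.* For $\theta\in\{0,1\}$, let
$${\sf Q}_\theta(x,x')=\theta ah^\beta\varphi_\circ(x),\qquad h=n^{-(1+2/r)/(2\beta+d)}.$$
Let $P_\theta$ be the law of $(X,U,Y)$, averaged over the prior.

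Let $J_i$ be the smallest $j$ such that no other sampled type begins with $(U_{i1},\dots,U_{i,j-1})$. Let $\xi_i$ be the coefficient of that string. It enters $\lambda(U_i)$ with multiplier $\pm c_2\gamma_{J_i}$, and it enters no other $\lambda(U_k)$. A union bound gives ${\sf P}(J_i\ge j)\le4n2^{-j}$. Hence, using $r>2$ again,
$${\sf E}\gamma_{J_i}^{-2}\le\sum_j2^{2j/r}\min(1,4n2^{-j})\le Cn^{2/r}. \tag{A.11}$$

Condition on $X$, $U$ and all coefficients other than $\xi_1,\dots,\xi_n$. The conditioning variables have the same law under both hypotheses. The outcomes are a randomization, not depending on $\theta$, of
$$\theta ah^\beta\varphi_\circ(X_i)+\lambda(U_i),\qquad i=1,\dots,n.$$
These variables are conditionally independent, each being a translate of $\pm c_2\gamma_{J_i}\xi_i$. By (A.8), (A.11) and the independence of $X$ and $U$,
$$H^2(P_0,P_1)\le Ca^2h^{2\beta}\sum_i{\sf E}\big[\varphi_\circ^2(X_i)\gamma_{J_i}^{-2}\big]\le Ca^2h^{2\beta+d}n^{1+2/r}=Ca^2.$$
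The targets differ by $ah^\beta$. Taking $a$ small gives the third term of (3.2).

*Euclidean types.* For an integer $r\ge3$, take $U_i$ uniform on $[0,1]^r$ and
$$G_u(y)=G_0(y)+c_1\sum_{j=1}^ru_j\chi(y-j).$$
Then $\|G_u-G_{u'}\|_\infty=c_1|u-u'|_\infty$, and (A.9) holds as before.

Let $j_0$ be the smallest integer $j\ge3$ with $2^{jr}\ge n$. Redefine $\gamma_j=2^{-j-(j-j_0)/4}$ for $j\ge j_0$. Choose a smooth $\Psi$ with integral zero, supported in $[-1,1]^r$ and equal to one on $[-1/2,1/2]^r$. Replace $\lambda$ by
$$\lambda(u)=\frac{u_1-1/2}4+c_2\sum_{j\ge j_0}\gamma_j\sum_z\xi_{j,z}\Psi\big(2^j(u-z)\big).$$
Here $z$ runs over the grid of mesh $2^{-j}$ on the torus, differences are taken on the torus, and the $\xi_{j,z}$ are independent with the same cosine density.

At each level at most $3^r$ terms overlap, and $\sum_j2^j\gamma_j\le C$. For small $c_2$, the function $\lambda$ is therefore uniformly Lipschitz, centred, and bounded by $1/2$. Assumptions 2 and 3 follow as before, and Assumption 4 follows from Lemma 3. The linear term ensures non-degeneracy.

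Let $J_i$ be the first $j\ge j_0$ for which no other type lies within torus sup-distance $2^{1-j}$ of $U_i$. At level $J_i$, the bump at a grid point nearest to $U_i$ equals one at $U_i$ and vanishes at all other types. Take its coefficient as $\xi_i$. Since ${\sf P}(J_i>j)\le n2^{(2-j)r}\le C2^{-r(j-j_0)}$,
$${\sf E}\gamma_{J_i}^{-2}\le C4^{j_0}\sum_{j\ge j_0}2^{(5/2-r)(j-j_0)}\le Cn^{2/r}.$$
This is (A.11), and the rest of the argument is unchanged. ∎

### Proof of Theorem 3

(i) Lemma 4 gives non-degeneracy and the inclusion $\mathcal S\subset\mathcal P(r,A)$. Theorem 1(ii) with $r=4$ gives the upper bound. We prove the lower bound with the types observed.

First take $m=0$, and compare $t=0$ with $t=an^{-1/2}$. Only the law of the types changes, so (A.8) gives $H^2\le Ca^2$. The targets differ by $T(z_\tau+t)-T(z_\tau)\ge can^{-1/2}$.

Next take $t=0$, and compare $m=0$ with $m(x,x')=ah^\beta\varphi_\circ(x)\varphi_\bullet(x')$, where $h=n^{-1/(\beta+d)}$. Given $X$ and $U$, the outcomes are independent and the two hypotheses differ by translations.

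The derivative of the conditional log density of $Y_{ij}$, evaluated at the observation, is
$$-\frac{2V_{ij}+L(Z)}{T'(Z)},\qquad Z=U_i+U_j+V_{ij},\quad L=T''/T'.$$
By Lemma 4, its conditional second moment is bounded uniformly in the types. Hence (A.8) gives $H^2\le Ca^2n^2h^{2\beta+2d}=Ca^2$. The targets differ by $ah^\beta$. Taking $a$ small in both comparisons gives the lower bound $c\epsilon_n^2$.

(ii) Take $m=0$, $h=n^{-1/(2\beta+d)}$ and $\mu=ah^\beta\varphi_\circ$. Compare $U_i\sim{\sf N}(0,1/4)$ with $U_i\mid X_i\sim{\sf N}(\mu(X_i),1/4)$. Then $H^2\le n{\sf E}\mu^2(X_1)\le Ca^2$.

The quantile function changes from $T(z_\tau)$ to $T(z_\tau+\mu(x)+\mu(x'))$, which is a change of at least $cah^\beta$ at $w$. If $T$ is the identity, the second law of the observed data also arises from centred independent types and $m(x,x')=\mu(x)+\mu(x')$. Both claims follow. ∎

## Appendix B: Technical lemmas with proofs

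**Lemma 1.** *There is an integer $M=M(\ell,d)$ with the following property. Cut a cube in $\mathbb R^d$ or $\mathbb R^{2d}$ into congruent subcubes of relative side $1/M$. Every polynomial $p$ then satisfies $|p|\ge\frac12\sup|p|$ throughout some closed subcube, where the supremum is over the whole cube.*

*Consequently, if $N_s\ge1$, the weights in Step 4 exist and satisfy $\sum_i(K_i^s)^2\le4/N_s$ and $\sum_i|K_i^s|\le2M^{d/2}$.*

**Proof.** Rescale to the unit cube. Equivalence of norms gives $\sup|\nabla p|\le C\sup|p|$. For large $M$, a subcube containing a maximizer of $|p|$ has the stated property.

Summing over the retained nodes gives $\sum_ip(X_i)^2\ge N_sp(x_s)^2/4$. Thus the functional $(p(X_i))_i\mapsto p(x_s)$ is well defined and has Euclidean norm at most $2/\sqrt{N_s}$. Its representing vector is $K^s$. There are $M^dN_s$ retained nodes, so the last bound follows from the Cauchy–Schwarz inequality. ∎

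**Lemma 2.** *Under Assumptions 1 and 2, there is an estimator $\widehat{\sf Q}_0$, using only $\mathscr M_1$ and $(\beta,d,\tau)$, such that $\|\widehat{\sf Q}_0\|_\infty\le Cn$ and*
$${\sf P}\big\{\|\widehat{\sf Q}_0-{\sf Q}\|_\infty>C(\log n/n)^{\beta/(2\beta+d)}\big\}\le Cn^{-3}.$$

**Proof.** Let $1/b=\lceil(n/\log n)^{1/(2\beta+d)}\rceil$. Partition $[0,1]^d$ into cubes of side $b$, and each cube into $M^d$ subcubes. Split $\mathscr M_1$ into halves, and let $N_0$ be the smallest count of either half in a subcube. If $N_0=0$, set $\widehat{\sf Q}_0=0$.

For each ordered pair $(I,J)$ of subcubes, form $N_0$ dyads with no common node. To do so, pair the first $N_0$ nodes of the first half in $I$ with the first $N_0$ nodes of the second half in $J$. Let $\Gamma_{IJ}(p)$ be the fraction of these dyads with $Y\le p(W)$.

On each product of two cubes, let $\widehat{\sf Q}_0$ minimize $\max_{I,J}|\Gamma_{IJ}(p)-\tau|$. The maximum is over the subcubes of those two cubes. The minimum is over polynomials whose coefficients lie in $n^{-1}\mathbb Z\cap[-n,n]$. This gives $\|\widehat{\sf Q}_0\|_\infty\le Cn$.

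By Chernoff's bound, $N_0\ge cnb^d$ with probability $1-O(n^{-3})$. Given the covariates, the errors entering a fixed $\Gamma_{IJ}$ are i.i.d. with law $F$. There are at most $n^C$ triples $(I,J,p)$. Hoeffding's inequality and a union bound give, with probability $1-O(n^{-3})$ and for all triples,
$$\Big|\Gamma_{IJ}(p)-\frac1{N_0}\sum F\big(p(W)-{\sf Q}(W)\big)\Big|\le C\sqrt{\frac{\log n}{nb^d}}\le Cb^\beta.$$

Fix a product of cubes. Rounding the coefficients of a Taylor polynomial gives an admissible $p^*$ with $|p^*-{\sf Q}|\le Cb^\beta$ there. Its criterion is at most $Cb^\beta$, and so is that of the minimizer. For each $(I,J)$, the average of $F(\widehat{\sf Q}_0-{\sf Q})$ over the chosen dyads is therefore within $Cb^\beta$ of $\tau$.

By continuity, this average is attained at a point of $I\times J$. Assumption 2 gives $|\widehat{\sf Q}_0-{\sf Q}|\le Cb^\beta$ at that point, and hence $|\widehat{\sf Q}_0-p^*|\le Cb^\beta$. Lemma 1 extends the latter bound to the whole product of cubes. ∎

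**Lemma 3.** *(i) If the types lie in a bounded subset of $\mathbb R^r$, $r\ge3$, and $\|F_u^s-F_{u'}^s\|_\infty\le C|u-u'|$ for both $s$, then Assumption 4 holds for some $A$.*

*(ii) Suppose that the types lie in a compact convex Euclidean set, and that each $(u,y)\mapsto F_u^s(y)$ is continuously differentiable with bounded gradient. Suppose also that $F_u^s$ and $F_{u'}^s$ are translates only if $u=u'$, and that $v^\top\partial_uF_u^s+t\,\partial_yF_u^s\equiv0$ only if $(v,t)=0$. Then Assumption 3 holds for some $A$.*

**Proof.** (i) Suppose that a set of probability at least $1-\pi$ is partitioned into $J$ pieces of diameter at most $x$. Since $p(1-p)^k\le1/k$,
$${\sf P}\Big(\min_{1\le l\le k}|U_0-U_l|>x\Big)\le\pi+J/k. \tag{B.1}$$
For $x\le1$, take $\pi=0$ and $J\le Cx^{-r}$. Then $\omega_k^2\le C\int_0^1x\min(1,x^{-r}/k)\,dx\le Ck^{-2/r}$.

(ii) Suppress $s$. It suffices to show that $\rho(F_u,F_{u'})\ge c|u-u'|$. If this fails, there are $u_k\ne u_k'$ and $t_k$ with
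$$\|F_{u_k}-F_{u_k'}(\cdot+t_k)\|_\infty=o(|u_k-u_k'|).$$
Pass to a subsequence on which $u_k\to u$ and $u_k'\to u'$. The profiles converge uniformly, so $t_k$ is bounded. Every limit $t$ of $t_k$ satisfies $F_u=F_{u'}(\cdot+t)$, which forces $u=u'$ and $t=0$.

Divide $F_{u_k'}(y+t_k)-F_{u_k}(y)$ by $|u_k'-u_k|+|t_k|$ and pass to a further subsequence. In the limit, $v^\top\partial_uF_u+t\,\partial_yF_u\equiv0$ with $|v|+|t|=1$, a contradiction. ∎

**Lemma 4.** *For $T$ in (4.1) and $L=T''/T'$, the functions $1/T'$ and $L/T'$ are bounded. The laws in $\mathcal S$ are non-degenerate. For each $r>2$, they satisfy Assumptions 1–4 with a common $A$, and their profiles are uniformly Lipschitz in $u$.*

**Proof.** The scale $\kappa$ affects only constants, so take $\kappa=1$. The function $T$ is smooth and odd, with $T'>0$. The normal and Student tail formulas give, as $z\to\infty$,
$$T'(z)=\frac{\Phi'(z)}{1-\Phi(z)}\cdot\frac{1-\mathsf T_\nu(T(z))}{\mathsf T_\nu'(T(z))}\sim\frac{zT(z)}\nu.$$
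Consequently,
$$L(z)=-z+\frac{(\nu+1)T(z)T'(z)}{\nu+T(z)^2}\sim\frac z\nu.$$
Thus $T'$ is even and grows faster than any power, so $1/T'$ and $L/T'$ are bounded. The inverse $S=T^{-1}$ has bounded derivatives $S'=1/T'$ and $S''=-L/(T')^2$, with the right sides evaluated at $S$.

Up to a common translation and a shift of the label $u$, both profiles are
$$H_u(y)=\Phi\big(\{S(y)-u\}/\sigma\big),\qquad\sigma^2=3/4.$$
Assumptions 1 and 2 follow, uniformly in $t\in[0,1]$. The model is non-degenerate because $H_u(y)$ is strictly decreasing in $u$. Moreover,
$$\|H_u-H_{u'}\|_\infty\le D:=\min(1,|u-u'|).$$

Apply (B.1) to the interval of radius $1+\sqrt{\log k}$ around the mean of $U$, and integrate over $x\in(0,1)$. This gives $\omega_k^2\le C(1+\sqrt{\log k})/k$, which proves Assumption 4 for every $r>2$.

For Assumption 3, it remains to show that $D\le C\rho(H_u,H_{u'})$. By interchanging the types and using $H_{-u}(y)=1-H_u(-y)$, we may assume $u\ge|u'|$. Choose $B\ge2$ so large that $L\ge1$ on $[B-2,\infty)$ and
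$$T'(z)\le T'(z')\qquad\text{whenever }|z|\le z'\text{ and }z'\ge B-2. \tag{B.2}$$

Fix a translation $t'$ and let $x=\|H_u-H_{u'}(\cdot+t')\|_\infty$. If $x$ exceeds a small constant, then $D\le Cx$ trivially. Otherwise, evaluate the two functions at $T(u+b)$ for $b\in\{B,B+1\}$ and invert $\Phi$. This gives
$$T(u+b)+t'=T(u'+b+\theta_b),\qquad|\theta_b|\le\theta:=Cx\le1/2.$$

Put $\Lambda(z)=T(z+1)-T(z)$. Subtracting the two identities eliminates $t'$ and yields
$$\Lambda(u+B)\le\int_{B-\theta}^{B+1+\theta}T'(u'+b)\,db.$$
On this range $|u'+b|\le u-D+b$ and $u-D+b\ge B-2$. By (B.2), and because $T'$ is increasing on $[B-2,\infty)$,
$$\Lambda(u+B)\le\int_{B-\theta}^{B+1+\theta}T'(u-D+b)\,db\le(1+2\theta)\Lambda(u-D+B+\theta).$$
If $D>\theta$, the bound $L\ge1$ also gives
$$\Lambda(u+B)\ge e^{D-\theta}\Lambda(u-D+B+\theta).$$
Hence $D\le3\theta\le Cx$ in either case. Taking the infimum over $t'$ completes the proof. ∎
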